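# The Optimal Error Floor of Numerical Gradients on the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic conjugate gradient algorithm with variance reduction (CGVR) of Jin et al. was analyzed for smooth functions, but was also applied to the hinge loss through central differences. We show that it can then converge linearly to a wrong point, however small the difference step is, and we determine how far a better difference formula can reduce this error. Over all linear formulas with $N$ function values in fixed dimension $d$, the optimal worst-case error has order $N^{-2}$ for $d=2$, $N^{-5/4}$ for $d=3$, and $N^{-1}$ for every $d\ge4$. The lower bounds allow arbitrary nodes and arbitrary signed weights. Moreover, every formula with $O(d)$ values has a worst-case error bounded below independently of $d$.

## I. Introduction

A linear support vector machine is trained by minimizing the empirical risk

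$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=(1-z_i^Tw)_++\lambda\|w\|^2, \tag{1}$$

where $\lambda>0$ and $z_i\in\mathbb R^d$, $d\ge2$, is the $i$-th feature vector multiplied by its label. If all $\|z_i\|\le1$, the minimizer $w_*$ satisfies $2\lambda\|w_*\|\le1$. We therefore measure the error of a point $w$ by $2\lambda\|w-w_*\|$.

Jin et al. [1] combined conjugate gradients with the variance reduction of Johnson and Zhang [2], and gave a linear convergence theorem for smooth strongly convex functions. Their experiments also include (1), with all gradients computed by central differences, and they suggest numerical gradients as a route to further problems. This raises the question of how much of the convergence guarantee can survive on (1).

Difference formulas are well understood for smooth functions. Berahas et al. [3] compared their errors, and Lam et al. [4] proved that central differences are nearly minimax optimal under noise. For nonsmooth functions, Gupal [5] used randomly shifted differences, whose expectation is the gradient of an averaged function. Such shifts add noise to the full gradient that variance reduction uses as its reference, so we consider deterministic formulas.

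The closest deterministic result is due to Khan and Yuan [6]. For a convex function of two variables, central differences at a fixed point converge to a subgradient as the step tends to zero. This does not cover the points found by an optimizer, which move with the step. Audet and Hare [7] reconstructed subdifferentials from exact directional derivatives, and Kerger [8] bounded the total number of function values needed for deterministic convex minimization. We know of no earlier bound on the best accuracy of an $N$-point formula for (1).

A related line of work approximates averages of hinge functions by finite sums. Bourgain et al. [9], Matoušek [10] and Siegel [11] established the optimal rate $N^{-\gamma}$ for approximating zonoids in $\mathbb R^d$, where

$$\gamma=\frac12+\frac{3}{2(d-1)}.$$

Their lower bound concerns a prescribed target. A difference formula may return any subgradient and may use arbitrarily many scales, and we show that it beats the exponent $\gamma$ when $d\ge5$.

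This paper makes three **contributions**:

(1) We identify the exact worst-case error of every difference formula on (1), and show that it is never zero.

(2) We prove that the optimal error with $N$ values has order $N^{-\max\{1,\gamma\}}$ in every fixed dimension, with no logarithmic gap. For $d\ge4$, this order is attained by averaging central differences over geometrically spaced steps.

(3) We prove lower bounds with constants independent of the dimension. They show that no formula whose cost is comparable to that of central differences has vanishing error.

Section II recalls CGVR and defines difference formulas. Section III proves the bounds. Section IV gives an explicit failure of central differences, and Section V concludes.

## II. CGVR and Numerical Gradients

### A. CGVR Algorithm

The $k$-th outer iteration of CGVR sets $x_0=w_k$ and $p_0=-g_0$. Here $g_0$ is the last gradient estimate of the preceding outer iteration, and initially the full gradient. For $t=0,\dots,m-1$, the algorithm draws a minibatch with average loss $f_{\mathcal S}$, chooses a step length $\alpha_t$, and computes

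$$x_{t+1}=x_t+\alpha_tp_t,\qquad g_{t+1}=\nabla f_{\mathcal S}(x_{t+1})-\nabla f_{\mathcal S}(x_0)+\nabla f(x_0),$$

$$\beta_{t+1}=\|g_{t+1}\|^2/\|g_t\|^2,\qquad p_{t+1}=-g_{t+1}+\beta_{t+1}p_t.$$

One of the inner iterates becomes $w_{k+1}$. Besides smoothness and strong convexity, the analysis in [1] uses the following two assumptions, numbered 1 and 3 there.

**Assumption A.** The step lengths lie in an interval $[\alpha_{lo},\alpha_{hi}]\subset(0,\infty)$, and $|g_{t+1}^Tp_t|\le-c_2g_t^Tp_t$ with $c_2<1/5$.

**Assumption B.** All $\beta_{t+1}$ are at most a constant $\hat\beta<1$.

### B. Difference Formulas

A *formula* consists of distinct nodes $u_1,\dots,u_N\in\mathbb R^d$ and weights $v_1,\dots,v_N\in\mathbb R^d$ with

$$\sum_kv_k=0,\qquad\sum_kv_ku_k^T=I. \tag{2}$$

Its numerical gradient with step $\epsilon>0$ is

$$D_\epsilon f(w)=\frac1\epsilon\sum_{k=1}^Nf(w+\epsilon u_k)\,v_k.$$

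Condition (2) says that the formula is exact on affine functions, and it forces $N\ge d+1$. Forward differences, central differences, Richardson extrapolations and simplex gradients all have this form.

**Lemma 1.** *Run CGVR on continuous functions $f_i$ with $D_\epsilon$ in place of $\nabla$. If Assumptions A and B hold, then $w_k$ converges linearly to a zero of $D_\epsilon f$.*

*Proof.* By Assumption B, every estimate in outer iteration $k$ has norm at most $\eta_k=\hat\beta^{km/2}\|D_\epsilon f(w_0)\|$. Hence $\|p_t\|\le m\eta_k$ for $t<m$, and the inner iterates stay within $m^2\alpha_{hi}\eta_k$ of $w_k$. All iterates therefore converge linearly to a point $w_\infty$. The finitely many maps $D_\epsilon f_{\mathcal S}$ are continuous, so the estimates converge to $D_\epsilon f(w_\infty)$. They also converge to zero. ∎

We thus study the zeros of $D_\epsilon f$, and our results apply to any method that drives the numerical gradient to zero. A *numerical solution* of (1) is a limit of zeros of $D_\epsilon f$ along a sequence $\epsilon\to0$.

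## III. Optimal Accuracy of Numerical Gradients

### A. Framework

For $a\in\mathbb R^d$ and $t\in\mathbb R$, define

$$G(a,t)=\sum_k(a^Tu_k-t)_+\,v_k.$$

By (2), the polygonal path $t\mapsto G(a,t)$ equals $a$ for very negative $t$ and $0$ for large $t$. Each edge is parallel to one of the vectors $b_S=\sum_{k\in S}v_k$. Subgradients of the hinge $x\mapsto(a^Tx-t)_+$ lie on the segment $[0,a]$. We define the *defect* of the formula as

$$\Delta=\max_{\|a\|=1,\ t\in\mathbb R}\operatorname{dist}\big(G(a,t),[0,a]\big).$$

Let $\Delta_d(N)$ be the infimum of $\Delta$ over formulas with at most $N$ nodes.

For problem (1), with $q=\sum_k\|u_k\|^2v_k$, we have

$$D_\epsilon f(w)=\frac1n\sum_iG\Big(-z_i,\frac{z_i^Tw-1}{\epsilon}\Big)+2\lambda w+\epsilon\lambda q. \tag{3}$$

The first term is continuous and bounded uniformly in $\epsilon$. Zeros therefore exist by Brouwer's theorem, and they remain bounded as $\epsilon\to0$.

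**Theorem 1.** *Fix a formula.*

*(a) The supremum of $2\lambda\|\bar w-w_*\|$, over all problems (1) with $\|z_i\|\le1$ and all their numerical solutions $\bar w$, equals $\Delta$.*

*(b) Let $n=1$ and $\|z_1\|=1$. For all but finitely many $z_1$, there are only finitely many $\lambda\in(0,1/2)$ for which $w_*$ is a numerical solution.*

*Proof.* (a) Take zeros converging to $\bar w$, and pass to a subsequence along which each term of (3) converges. If $z_i^T\bar w\ne1$, the $i$-th term tends to the gradient of the $i$-th hinge at $\bar w$. Otherwise its limit is within $\Delta$ of the subdifferential $[0,-z_i]$. Strong convexity gives

$$2\lambda\|\bar w-w_*\|\le\operatorname{dist}(0,\partial f(\bar w))\le\Delta\,\frac{\#\{i:z_i^T\bar w=1\}}{n}. \tag{4}$$

Conversely, let $\delta<\Delta$, and choose a unit vector $a$ and a number $t_0$ with $\operatorname{dist}(G(a,t_0),[0,a])>\delta$. Perturb $a$ so that it is orthogonal to no nonzero $b_S$. Then adjust $t_0$, keeping the inequality, so that it lies inside the parameter interval of a nondegenerate edge. The function $\theta(t)=a^TG(a,t)$ is now affine with nonzero slope near $t_0$.

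Since $G(-a,-t)=G(a,t)-a$, replacing $(a,t_0)$ by $(-a,-t_0)$ preserves the distance and changes $\theta(t_0)$ to $1-\theta(t_0)$. We may thus assume $\theta(t_0)>0$.

Take $n=1$, $z_1=-a$ and $2\lambda=\theta(t_0)$. By (3), the point $w=-(G(a,t)+\epsilon\lambda q)/(2\lambda)$ is a zero whenever

$$\theta(t)+\epsilon\lambda a^Tq=2\lambda(1+\epsilon t).$$

For every small $\epsilon$ this equation has a solution near $t_0$, which tends to $t_0$. Hence $\bar w=-G(a,t_0)/(2\lambda)$ is a numerical solution. Optimality gives $-2\lambda w_*\in[0,a]$, so $2\lambda\|\bar w-w_*\|>\delta$.

(b) Here $w_*=z_1$. By (3), it can be a numerical solution only if $-2\lambda z_1$ lies on the path $G(-z_1,\cdot)$. If $z_1$ is parallel to no nonzero $b_S$, this path meets the line $\mathbb Rz_1$ in finitely many points. ∎

### B. Construction of Formulas

We use the following case of Theorem 1 of Siegel [11]. For every probability measure $\tau$ on $S^2$ and every $M$, there is a probability measure $\tau'$ on $S^2$ with at most $M$ atoms such that

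$$\sup_{\|x\|=1}\Big|\int|x^Ty|\,d(\tau-\tau')(y)\Big|\le CM^{-5/4}, \tag{5}$$

where $C$ is an absolute constant.

**Theorem 2.** *(a) Let $\omega\ge2$. The average of the central differences with steps $\epsilon,\epsilon/\omega,\dots,\epsilon/\omega^{K-1}$ has $2dK$ nodes and satisfies*

$$\Delta\le\frac{1+\frac14\log_\omega d}{K}.$$

*In particular, $\Delta_d(N)\le5d/N$ for $N\ge2d$.*

*(b) For $d\in\{2,3\}$ and $N\ge2d$, we have $\Delta_d(N)\le CN^{-\gamma}$.*

*Proof.* (a) Put $\Theta(s)=K^{-1}\sum_{i=0}^{K-1}\min\{1,\omega^is\}$. Direct calculation gives

$$G_j(a,t)=\frac{a_j}{2}\Big(1-\operatorname{sgn}(t)\,\Theta\big(|t|/|a_j|\big)\Big), \tag{6}$$

with $G_j=0$ if $a_j=0$. The function $\Theta$ is nondecreasing, and telescoping gives $\Theta(\omega s)-\Theta(s)\le1/K$.

For $\|a\|=1$, compare $G(a,t)$ with $\frac a2(1-\operatorname{sgn}(t)\Theta(|t|))\in[0,a]$. Since $\log_\omega y\le y$, their $j$-th coordinates differ by at most

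$$\frac{|a_j|}{2K}\Big(1+\log_\omega\frac1{|a_j|}\Big)\le\frac1{2K}\Big(|a_j|\big(1+\log_\omega\sqrt d\big)+\frac1{\sqrt d}\Big).$$

Taking Euclidean norms proves the bound. For the last claim, take $\omega=d$ and $K=\lfloor N/(2d)\rfloor\ge N/(4d)$.

(b) Let $\nu$ be the uniform probability measure on $[-1,1]^{d-1}$. For large $M$, we first construct a probability measure $\nu'$ with at most $2M$ atoms such that

$$\Big|\int(b^Ty-t)_+\,d(\nu-\nu')(y)\Big|\le CM^{-\gamma}\qquad(\|b\|\le1,\ t\in\mathbb R). \tag{7}$$

For $d=2$, the midpoint rule works, because it is exact on all cells but one.

For $d=3$, weight $\nu$ by $\|(y,1)\|$, push it to $S^2$ by $y\mapsto(y,1)/\|(y,1)\|$, and apply (5) to its normalization. Move the atoms slightly off the equator and map them back, identifying antipodes. This gives a positive measure $\nu'$ with

$$\Big|\int|b^Ty-t|\,d(\nu-\nu')(y)\Big|\le CM^{-5/4}\|(b,t)\|.$$

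Taking $b=0$ shows that its mass is $1+O(M^{-5/4})$. We may therefore normalize it and symmetrize it under $y\mapsto-y$, changing only $C$. Both measures now have mass one and mean zero, so (7) holds for $|t|\le2$. For $t\ge2$, the $\nu$-integral in (7) vanishes and the $\nu'$-integral is nonincreasing. The difference is even in $t$, so (7) holds for all $t$.

Now estimate the $j$-th partial derivative by averaging the central difference along $e_j$ over shifts $\epsilon y$, $y\sim\nu'$, of the other coordinates. This is a deterministic version of Gupal's estimator [5], with at most $4dM$ nodes. With $\nu$ in place of $\nu'$, the vector $G(a,t)$ would be the average gradient of the hinge over $[-1,1]^d$, which lies in $[0,a]$. Thus (7) gives $\Delta\le CM^{-\gamma}$. Part (a) covers bounded $N$. ∎

### C. Lower Bound Analysis

Fix a formula with node set $U$, and let $\ell(x)=\operatorname{dist}(x,U)$. In this subsection, $C$ denotes constants that depend only on $d$, and $|\Omega|$ is the measure of a set $\Omega$. Define

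$$\rho(x)=\sum_kv_k^T\Phi(u_k-x),\qquad\Phi(y)=\frac{y}{|S^{d-1}|\,\|y\|^d}.$$

The kernel $\Phi$ is the gradient of the fundamental solution of the Laplacian. Hence $\rho$ is locally integrable, is harmonic outside $U$, and tends to zero at infinity.

We show that $\rho$ has unit mass, while its gradient away from the nodes is controlled by $\Delta$. These two facts are compatible only if there are many nodes. The first lemma uses a standard count for nested nets, as in [12].

**Lemma 2.** *There is a set $W$ with $\int_W|\rho|\ge\frac12$ and $\int_W\ell^{-d}\le CN$.*

*Proof.* Let $B$ be a ball with center $p$. By Newton's theorem, $\int_B\Phi(u-x)\,dx$ equals $(u-p)/d$ if $u\in B$, and $|B|\Phi(u-p)$ otherwise. With (2), this has two consequences.

(i) The integral of $\rho$ over any ball containing $U$ is $1$.

(ii) The average of $\rho$ over a node-free annulus centered at $p$ is $\sum v_k^T\Phi(u_k-p)$, summed over the nodes beyond the annulus.

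Choose nested sets $U_{j+1}\subseteq U_j\subseteq U$, $j\in\mathbb Z$, where $U_j$ is a maximal subset with pairwise distances at least $2^j$. Put $V_j=\bigcup_{p\in U_j}B(p,2^{j+1})$. These sets increase with $j$, and $\ell\ge2^j$ outside $V_j$. Their measure tends to zero as $j\to-\infty$, and for large $j$ they are balls containing $U$. By (i),

$$1=\sum_j\int_{V_{j+1}\setminus V_j}\rho. \tag{8}$$

The set $V_{j+1}\setminus V_j$ is the union of the pieces $A(p,j)=B(p,2^{j+2})\setminus V_j$ with $p\in U_{j+1}$. Each piece satisfies $\int_{A(p,j)}\ell^{-d}\le C$.

For $p\in U_j$, call $(p,j)$ *crowded* if another point of $U_j$ is at distance less than $2^{j+3}$, and *isolated* otherwise. In the crowded case, one of these two points lies in $U_j\setminus U_{j+3}$. Each node lies in this set for at most three values of $j$, and at most $C$ points of $U_j$ are within $2^{j+3}$ of it. Thus there are at most $CN$ crowded pairs.

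If $(p,j)$ is isolated, then $p\in U_{j+1}$, and $A(p,j)$ is the full annulus with radii $2^{j+1}$ and $2^{j+2}$. It contains no node and is disjoint from all other pieces.

Fix $p$ and a maximal run of consecutive isolated levels. By (ii), $\rho$ has the same average on all annuli of the run. If the run is unbounded above, this average is zero. Otherwise, let $j$ be its last level. The volumes are geometric, so the run contributes at most $2\int_{A(p,j)}|\rho|$ to (8). The pair $(p,j+1)$ is crowded, so there are at most $CN$ such runs.

Take $W$ to be the union of the crowded pieces and the last annuli of these runs. ∎

The Fourier estimate in the next proof is the one behind the Sobolev embedding for ReLU networks of Mao et al. [13]; see also Ongie et al. [14]. We apply it to a divergence-free field, which detects only the part of $G(a,t)$ orthogonal to $a$.

**Lemma 3.** *Let $0<s\le r$. If a measurable set $\Omega$ lies in a ball of radius $r$ and $\ell\ge s$ on $\Omega$, then*

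$$\int_\Omega\|\nabla\rho\|\le C\Delta\,(r|\Omega|)^{1/2}s^{-(d+3)/2}.$$

*In particular, $\|\nabla\rho(x)\|\le C\Delta\,\ell(x)^{-d-1}$ for $x\notin U$.*

*Proof.* Translating the nodes, or replacing $(u_k,v_k)$ by $(u_k/r,rv_k)$, preserves (2) and $\Delta$. The rescaling replaces $\rho(x)$ by $r^d\rho(rx)$. We may thus assume that the ball is the unit ball.

Let $Y=1_\Omega\nabla\rho/\|\nabla\rho\|$, with $Y=0$ where $\nabla\rho=0$. Fix a smooth radial probability density $\varphi$ supported in $B(0,1/2)$, and put $Z=Y*(s^{-d}\varphi(\cdot/s))$. Then $Z$ is smooth, has compact support, and vanishes near $U$.

Let $X=Z-\Phi*\operatorname{div}Z$. The mean value property and integration by parts give

$$\int_\Omega\|\nabla\rho\|=\int Z^T\nabla\rho=-\int\rho\operatorname{div}Z=\sum_kv_k^TX(u_k). \tag{9}$$

For a unit vector $a$, write $\Pi_a=I-aa^T$. The Fourier transform of $X$ satisfies $\hat X(\tau a)=\Pi_a\hat Z(\tau a)$. The function $E(a,t)=\Pi_aG(a,t)$ has compact support in $t$ and norm at most $\Delta$. Its second derivative in $t$ is $\sum_k\Pi_av_k\delta_{a^Tu_k}$, so

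$$\sum_k\Pi_av_ke^{i\tau a^Tu_k}=-\tau^2\int E(a,t)e^{i\tau t}\,dt.$$

Fourier inversion in polar coordinates now shows that (9) equals

$$-\frac1{2(2\pi)^d}\int_{S^{d-1}}\int_{\mathbb R}E(a,t)^Th_a(t)\,dt\,da,\qquad h_a(t)=\int_{\mathbb R}|\tau|^{d+1}\hat Z(\tau a)e^{i\tau t}\,d\tau.$$

This is at most $C\Delta\int\|h_a\|_{L^1}\,da$. The inequality $\|h\|_{L^1}\le C(\|h\|_{L^2}+\|th\|_{L^2})$ and Plancherel's theorem give

$$\Big(\int\|h_a\|_{L^1}\,da\Big)^2\le C\int(1+\|\xi\|)^{d+3}\big(\|\hat Z\|^2+\|\nabla\hat Z\|^2\big)\,d\xi.$$

We have $\hat Z(\xi)=\hat\varphi(s\xi)\hat Y(\xi)$, where $\hat\varphi$ is a Schwartz function. Since $Y$ is supported in the unit ball, $\|\hat Y\|_{L^2}^2+\|\nabla\hat Y\|_{L^2}^2\le C|\Omega|$. The right-hand side is therefore at most $Cs^{-d-3}|\Omega|$.

For the pointwise bound, take $\Omega=B(x,\ell(x)/2)$ and use the mean value property. ∎

We will integrate this bound along segments that avoid the nodes. To choose how closely a segment may approach them, we use a stopping-time decomposition in the style of [15].

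Let $r_Q$ be the side length of a half-open dyadic cube $Q$. Let $H_s(Q)$ be the minimum of $\sum_Pr_P^{d-1}$ over all covers of $U\cap Q$ by dyadic cubes $P$ with $r_P\ge s$. It is nondecreasing in $s$, and $H_s(Q)\le Ns^{d-1}$ when $s$ is a power of two.

Let $\kappa\le1/2$ be a small power of two, to be fixed in Lemma 5 in terms of $d$ alone, and put $L=2/\kappa$. Define $\sigma_Q$ as the largest $s\in\{L^j:j\in\mathbb Z\}$ such that

$$s\le r_Q\quad\text{and}\quad H_s(P)\le\kappa r_P^{d-1}\ \text{ for all dyadic }P\supseteq Q. \tag{10}$$

Along the ancestors of $Q$, this scale is nondecreasing and tends to infinity. The *root* of $Q$ is the largest dyadic $R\supseteq Q$ with $\sigma_R=\sigma_Q$. For a root $R$, put

$$M_R=(r_R/\sigma_R)^{d-1}.$$

Call $R$ *fine* if $r_R\ge L^2\sigma_R$.

**Lemma 4.** *The sum of $M_R$ over all fine roots is at most $L^dN$.*

*Proof.* Let $R$ be a fine root and $s=\sigma_R$. The parent of $R$ has scale at least $Ls$, and $Ls\le r_R$. Maximality in (10) therefore gives

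$$H_{Ls}(R)>\kappa r_R^{d-1}. \tag{11}$$

In particular, the nodes of $R$ do not fit in one dyadic cube of side $r_R/L$. Since $U$ is finite, this excludes all sufficiently small and all sufficiently large cubes. Hence there are finitely many fine roots.

Let $R_1,R_2,\dots$ be the maximal fine roots properly contained in $R$, and let $n_R$ count the nodes of $R$ outside them. Then $\sigma_{R_i}\le s/L$, and so

$$\max\{r_{R_i}/s,\ L\}\le\frac{r_{R_i}}{L\sigma_{R_i}}.$$

Cover $U\cap R$ by the cubes $R_i$, enlarged to side $Ls$ when necessary, together with one cube of side $Ls$ for each remaining node. Dividing (11) by $s^{d-1}$ gives

$$\kappa M_R\le L^{1-d}\sum_iM_{R_i}+L^{d-1}n_R.$$

Sum this over all fine roots. Each occurs as some $R_i$ at most once, and $\sum_Rn_R\le N$. The claim follows from $L^{1-d}\le\kappa/2$. ∎

We next compare medians on nested cubes, a device from Strömberg [16] and Lerner [17]. Let $\mu_Q$ be a median of $\rho$ on $Q$.

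**Lemma 5.** *For each root $R$ there is a set $\Omega_R\subseteq R$ such that*

$$\int_{\Omega_R}\|\nabla\rho\|\le C\Delta M_R^\gamma/r_R, \tag{12}$$

*and, for every cube $Q$ with root $R$ and every child $Q'$ of $Q$,*

$$|\mu_Q-\mu_{Q'}|\le C\Delta r_Q^{-d}+Cr_Q^{1-d}\int_{Q\cap\Omega_R}\|\nabla\rho\|. \tag{13}$$

*Proof.* Let $\mathcal F$ be an optimal cover for $H_{\sigma_R}(R)$. By (10), it consists of at most $M_R$ disjoint subcubes of $R$. Let $\Omega_R$ be the set of $x\in R$ that have a nearest node in some $P\in\mathcal F$ with $r_P\le\ell(x)$.

On $\Omega_R$ we have $\sigma_R\le\ell\le\sqrt d\,r_R$. A point of $\Omega_R$ with $s\le\ell<2s$ is within $Cs$ of the center of a member of $\mathcal F$. Such points thus form a set of measure at most $CM_Rs^d$. Applying Lemma 3 for $s=\sigma_R,2\sigma_R,\dots$ gives

$$\int_{\Omega_R}\|\nabla\rho\|\le C\Delta(r_RM_R)^{1/2}\sigma_R^{-3/2}=C\Delta M_R^\gamma/r_R.$$

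Now let $Q$ have root $R$, and rescale so that $r_Q=1$. Optimality of $\mathcal F$ gives $H_{\sigma_R}(P)=r_P^{d-1}$ for each $P\in\mathcal F$. By (10), no such $P$ contains $Q$. The members that meet $Q$ therefore lie inside it and form an optimal cover of $U\cap Q$. Hence

$$\sum_{P\in\mathcal F,\ P\subset Q}r_P^{d-1}\le\kappa. \tag{14}$$

For every $F\ge0$, integrating first in the variable whose coefficient is at least $1/2$ gives

$$\int_Q\int_Q\int_0^1F((1-t)x+ty)\,dt\,dx\,dy\le2^d\int F. \tag{15}$$

Let $P$ occur in (14), and let $3P$ and $5P$ be its closed concentric dilates. A segment $[x,y]\subset Q$ that meets $3P$ lies in $5P$ for a set of parameters of length at least $r_P/\sqrt d$. By (15), such pairs $(x,y)$ have measure at most $Cr_P^{d-1}$.

Discard all pairs whose segment meets one of these cubes $3P$, and all pairs with an endpoint within $\kappa$ of $\partial Q$. By (14), they have measure at most $C_0\kappa$, where $C_0$ depends on $d$ but not on $\kappa$. We fix $\kappa$ so that $C_0\kappa\le2^{-d-3}$.

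Every remaining segment lies in

$$\Omega=Q\cap\big(\{\ell\ge\kappa\}\cup\Omega_R\big).$$

Indeed, if one of its points has $\ell<\kappa$, then a nearest node lies in $Q$, and hence in some $P$ from (14). The point is outside $3P$, so $\ell\ge r_P$ there.

Suppose $\mu_Q\ge\mu_{Q'}$; the other case is symmetric. The pairs in $Q\times Q'$ with $\rho(x)\ge\mu_Q$ and $\rho(y)\le\mu_{Q'}$ have measure at least $2^{-d-2}$. Those not discarded have measure at least $2^{-d-3}$. Integrating $\nabla\rho$ along their segments and using (15) gives

$$\mu_Q-\mu_{Q'}\le C\int_\Omega\|\nabla\rho\|.$$

By Lemma 3, the part with $\ell\ge\kappa$ contributes at most $C\Delta$. Undoing the scaling proves (13). ∎

We can now prove the main result.

**Theorem 3.** *For every $d\ge2$ there are constants $c_d,C_d>0$ such that*

$$c_dN^{-p}\le\Delta_d(N)\le C_dN^{-p},\qquad p=\max\{1,\gamma\}=\begin{cases}2,&d=2,\\5/4,&d=3,\\1,&d\ge4.\end{cases}$$

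*The lower bound holds for all $N\ge d+1$, and the upper bound for all $N\ge2d$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, define

$$\Psi(x)=\sum_{R\text{ fine}}\ \sum_{Q\text{ with root }R}1_Q(x)\,r_Q^{1-d}\int_{Q\cap\Omega_R}\|\nabla\rho\|.$$

Fix $x\notin U$. Let $Q_0\ni x$ be the dyadic cube with diameter in $(\ell(x)/4,\ell(x)/2]$, and let $Q_1,Q_2,\dots$ be its successive ancestors. Lemma 3 gives $|\rho(x)-\mu_{Q_0}|\le C\Delta\ell(x)^{-d}$. Also $\mu_{Q_i}\to0$, because $\rho$ vanishes at infinity.

Sum (13) along this chain. If a root $R$ is not fine, then $M_R\le C$, and (12) bounds the second term of (13) by $C\Delta r_Q^{-d}$. We obtain

$$|\rho(x)|\le C\Delta\,\ell(x)^{-d}+C\Psi(x). \tag{16}$$

The side lengths of the dyadic subcubes of $R$ containing a given point sum to $2r_R$. Thus (12), the bound $M_R\ge1$, and Lemma 4 give

$$\int\Psi\le2\sum_{R\text{ fine}}r_R\int_{\Omega_R}\|\nabla\rho\|\le C\Delta\sum_{R\text{ fine}}M_R^\gamma\le C\Delta\Big(\sum_{R\text{ fine}}M_R\Big)^p\le C\Delta N^p.$$

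Integrating (16) over the set $W$ of Lemma 2 yields $\frac12\le C\Delta(N+N^p)$. ∎

### D. Dependence on the Dimension

In applications, $N$ is usually a small multiple of $d$. The next theorem covers this range. A *coordinate formula* is one whose $j$-th component uses only nodes on the $j$-th axis, as in Theorem 2(a).

**Theorem 4.** *Let $d\ge4$ and $A=N/d$. Every formula with $N$ nodes satisfies*

$$\Delta\ge c\max\Big\{\frac1N,\ \frac1{A^2\ln(eA)}\Big\},$$

*where $c>0$ is absolute. Every coordinate formula satisfies $\Delta\ge d/(20N)$.*

*Proof.* Project the nodes and weights onto the first four coordinates, and merge equal nodes. The result is a formula in $\mathbb R^4$ with defect at most $\Delta$. Theorem 3 gives $\Delta\ge c/N$.

For the second bound, let $h=\lfloor d/(2\ln(eA))\rfloor$. If $h=0$, then $d<2A$, and the first bound suffices. Otherwise, $d/(4\ln(eA))\le h\le d/2$.

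For almost every unit vector $a$, we can order the nodes so that the numbers $t_k=a^Tu_k$ strictly decrease. Then $G(a,t_1)=0$ and $G(a,t_N)=a$. Divide this range into at most $2N/h$ blocks, each running from an index $i$ to an index $j\le i+h$. The increment of $G$ over a block is

$$F=(t_i-t_j)\sum_{k\le i}v_k+\sum_{i<k<j}(t_k-t_j)v_k.$$

Every block has $\|\Pi_aF\|\le2\Delta$, and some block has $a^TF\ge h/(2N)$. Hence $a$ is within $\eta=4N\Delta/h$ of a subspace spanned by one vector $b_S$ and fewer than $h$ weights, where $S$ is cut out by a half-space.

Half-spaces have VC dimension $d+1$, so the Sauer–Shelah lemma allows at most $(eA)^{d+1}$ sets $S$. There are at most $(eN/h)^h\le e^dA^h$ choices of weights.

The $\eta$-neighborhood of an $h$-dimensional subspace $V$ contains at most a fraction $2^{d/2}\eta^{d-h}$ of the sphere. Indeed, for a standard Gaussian vector $g$, this fraction is at most

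$$\mathbb E\exp\Big(\frac{\|g\|^2-\eta^{-2}\operatorname{dist}(g,V)^2}{4}\Big)=2^{d/2}(1+\eta^{-2})^{-(d-h)/2}.$$

The neighborhoods cover almost all of the sphere, so

$$1\le e^{2d+1}2^{d/2}A^{d+h+1}\eta^{d-h}.$$

Since $A^{(2h+1)/(d-h)}\le A^{6h/d}\le e^3$, this gives $\eta\ge c/A$. The second bound follows from $\eta\le16A\ln(eA)\Delta$.

For a coordinate formula and $a_j>0$, we have $G_j(a,t)=a_j\theta_j(t/a_j)$. Here $\theta_j$ is piecewise affine, goes from $1$ to $0$, and has its knots at the nodes of the $j$-th axis. Some axis, say the first, carries at most $N/d+1\le2N/d$ nodes.

Take a unit vector $a=(a_1,a_2,0,\dots,0)$ with $a_1,a_2>0$ and $a_1/a_2\in[1/2,2]$. Then $a_1a_2\ge2/5$. The component of $G$ along $(a_2,-a_1,0,\dots,0)$ shows that

$$|\theta_1(t/a_1)-\theta_2(t/a_2)|\le5\Delta/2.$$

Consequently, $|\theta_1(s)-\theta_1(s')|\le5\Delta$ whenever $s/s'\in[1/2,2]$.

The knots of $\theta_1$ and the origin bound at most $2N/d$ finite intervals. Apply the last inequality to the half of each interval that is farther from the origin. Since $\theta_1$ is affine on the interval, it changes by at most $10\Delta$ there. Therefore $1\le20N\Delta/d$. ∎

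## IV. An Example for Central Differences

We use the data format of [1], in which the features lie in $[-1,1]$ and a constant $1$ is appended. Let $n=1$ and

$$z=(\tfrac12,\dots,\tfrac12,1),\qquad0<\lambda\le\tfrac1{12},\qquad0<\epsilon\le1.$$

This range includes the values $\lambda=\epsilon=10^{-4}$ used in [1]. The minimizer is $w_*=z/\|z\|^2$, and $f(w_*)=4\lambda/(d+3)$.

With $\tau=(1-z^Tw)/\epsilon$, central differences give

$$D_\epsilon f(w)=2\lambda w-\Gamma(\tau),\qquad\Gamma_j(\tau)=\tfrac12\big[(\tau+z_j)_+-(\tau-z_j)_+\big].$$

Zeros correspond to solutions of $2\lambda(1-\epsilon\tau)=z^T\Gamma(\tau)$. The left side is strictly decreasing and the right side is nondecreasing, so the zero is unique. For $\tau\in[-1,-1/2]$ we have $\Gamma(\tau)=\frac12(1+\tau)e_d$, and solving in this range gives

$$w_\epsilon=\frac{1+\epsilon}{1+4\lambda\epsilon}\,e_d,\qquad f(w_\epsilon)\ge\frac{d+3}{4}\,f(w_*).$$

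This point uses only the bias and ignores every feature. By Lemma 1, every run of CGVR that satisfies Assumptions A and B converges to it.

Such runs exist. Start at $w_0=(1+\epsilon)e_d$, and use the last inner iterate as $w_{k+1}$. On the segment $[w_0,w_\epsilon]$ we have $D_\epsilon f(w)=\Lambda(w-w_\epsilon)$, where $\Lambda=2\lambda+1/(2\epsilon)$. Let each step cover nine tenths of the remaining distance. Then

$$g_{t+1}=\frac{g_t}{10},\qquad\beta_{t+1}=\frac1{100},\qquad p_t=-g_t\sum_{i=0}^t10^{-i},\qquad\frac{0.81}{\Lambda}\le\alpha_t\le\frac{0.9}{\Lambda}.$$

Both assumptions hold, with $c_2=0.1$. The Armijo condition also holds for every $c_1\le1/2$, because the true slope on the segment is at least $2\lambda$ while $\|g_t\|\le4\lambda$.

This failure is compatible with the good experimental results in [1]. By (4), the error is small when few examples lie on the margin. By (6) and the proof of (4), it vanishes for central differences when all features lie in $\{0,\pm1\}$.

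## V. Conclusions

The convergence guarantee of CGVR does not extend to the hinge loss with any fixed linear difference formula. Assumptions A and B still give linear convergence, but the limit can be wrong. The best worst-case error with $N$ function values has order $N^{-2}$ in dimension two, $N^{-5/4}$ in dimension three, and $N^{-1}$ in every higher fixed dimension.

Two questions remain open. Uniformly in $d\ge4$, the optimal error is $\Theta(d/N)$ among coordinate formulas, but our bounds for general formulas do not determine the joint dependence on $d$ and $N$. In addition, the formula of Theorem 2(a) uses exponentially small steps, and we have not studied the best accuracy in finite precision.
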